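# Learning from Label Parities: The Communication Cost of Separating Labels from Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when one party holds the features of a random sample and another holds its labels. The parties must come within excess error $\epsilon$ of a class of VC dimension $d$ whose best member has error at most $\nu$. We prove that, at constant confidence and in the worst case over classes, the number of bits they must exchange is
$$\Theta\!\left(\frac{d\nu^2}{\epsilon^2}+\Big(1+\frac{\nu}{\epsilon}\Big)\,d\log\frac1\epsilon\right).$$
The lower bound allows any number of examples and any number of rounds. The upper bound uses one deterministic message: the label holder cuts her labels into consecutive bags and sends the sum of each bag modulo two. For one-way protocols we also find the optimal dependence on the confidence. A second protocol runs in polynomial time given an empirical risk minimizer, and loses only polylogarithmic factors.

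## I. Introduction

### A. Motivation

Features and labels are often recorded in different places. A publisher knows who saw an advertisement, while a merchant knows who bought the product. A hospital keeps the scans, while a registry keeps the outcomes. Neither record can train a classifier alone.

Formally, let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent examples with binary labels. Alice sees only the $Y_i$ and Bob sees only the $X_i$. Given a class $\mathcal H$, Bob must output a classifier $g$ with
$$\operatorname{err}(g)\le \mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\operatorname{err}(h).\tag{1}$$
How many bits must be communicated?

Raginsky [1] studied the one-way version of this model and proved achievability results at a fixed number of bits per example. For estimating a single correlation coefficient, the total number of bits was determined in [5]. To our knowledge, the corresponding question for VC classes has remained open.

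Suppose $\mathrm{OPT}\le\nu$. Alice can forward enough labels to learn from, which costs about $d(\nu+\epsilon)/\epsilon^2$ bits. She cannot select the informative examples, because she sees no features, and her labels may look like fair coin flips. Bob could request labels by active learning, but some classes require $\Omega(1/\epsilon)$ requests even without noise [11].

When $\nu=0$, a hash of the labels solves the problem, since Sauer's lemma leaves Bob few candidate labelings. With noise, recovering the labels costs their conditional entropy, which can be of order $\nu\log(1/\nu)$ bits each. That turns out to be more than learning requires.

### B. Our contributions

For failure probability $\delta$, define
$$\Psi=\frac{\nu^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+\Big(1+\frac\nu\epsilon\Big)d\log\frac1\epsilon+\log\frac1\delta .\tag{2}$$

We show that the minimax cost of one-way protocols is $\Theta(\Psi)$, with absolute constants (Theorem 10). The cost of interactive protocols is also $\Theta(\Psi)$, provided that $\nu\ge64\epsilon$ or $\delta\ge\epsilon^d$. In particular, interaction saves at most a constant factor at constant confidence.

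The formula has three regimes. At constant confidence, the cost is of order

- $d\log(1/\epsilon)$ when $\nu\lesssim\epsilon$;
- $(d\nu/\epsilon)\log(1/\epsilon)$ when $\epsilon\lesssim\nu\lesssim\epsilon\log(1/\epsilon)$;
- $d\nu^2/\epsilon^2$ for larger $\nu$.

The upper bound follows from a statement about sample size (Theorem 6). For every odd bag size up to order $1/(\nu+\epsilon)$, Bob can learn from one parity bit per bag, together with unlabeled data. The total number of examples in the bags does not depend on the bag size. It matches the sample complexity of fully labeled learning [27], except for a logarithm in the term of order $1/\epsilon$.

Our optimal decoder searches a set whose size is exponential in $d$. We therefore also give a polynomial-time reduction to ordinary learning (Theorem 11).

### C. Techniques

The decoder works in two stages. First, Bob finds a hypothesis $h_0$ with error $O(\nu+\epsilon)$ by matching parities. This uses the Hamming distance test of Kushilevitz, Ostrovsky and Rabani [17].

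Next, he subtracts the parities predicted by $h_0$. Since $h_0$ rarely errs within a bag, the residual bit tells him whether $h_0$ erred on any given member, up to noise that is independent of that member. One bit thus acts as a noisy label for every example in its bag.

These labels are strongly dependent, and a uniform bound over the whole class would cost an extra logarithm. We instead construct a region of probability $O(\nu+\epsilon)$ outside which $h_0$ can be left unchanged. A bag has $O(1)$ points in this region on average, so the dependence there costs only a constant. The idea of isolating such a region in geometric phases comes from Hanneke's active learning algorithm [12]; see also [13]. We give a construction that works from parities alone.

The three main terms of (2) need separate lower bounds. The term $d\log(1/\epsilon)$ follows by counting. The quadratic term follows from a data processing inequality of [5]. For the middle term, we hide an instance of set disjointness among $d-1$ decoys that a learner cannot tell apart from a true intersection.

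### D. Paper organization

Section II reviews earlier work, and Section III fixes the model and the known results we use. Section IV describes the protocols. Section V contains the proofs, and Section VI lists what remains open.

## II. Prior work

*Inference from separated variables.* Testing and estimation with remotely held coordinates are classical topics in information theory [2]–[4]. Raginsky [1] bounded the asymptotic loss of learning from compressed labels using conditional distortion-rate functions. Hadar, Liu, Polyanskiy and Shayevitz [5] proved that $k$ bits of interaction estimate a scalar correlation with squared error $\Theta(1/k)$. Work on distributed PAC learning [6]–[8] concerns a different split, in which each party holds complete labeled examples.

*Active learning.* The quantity $d\nu^2/\epsilon^2$ is a known lower bound on label queries [9], [10]. Hanneke [12] attained it, up to an additive term that can be of order $d/\epsilon$ times logarithmic factors. Balcan and Hanneke [14] studied stronger, class-conditional queries. Query lower bounds do not imply ours, since one transmitted bit may depend on arbitrarily many labels.

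*Aggregated and modular observations.* In learning from label proportions, the learner sees the label sum of each bag. The guarantees in [15], [16] use a number of examples that grows with the bag size. A sum determines its parity, so Theorem 6 removes this growth for classification in its range of bag sizes, given unlabeled data. Correcting a prediction from a syndrome goes back to Wyner [18]. Shah and Hegde [19] use a coarse estimate to undo modulo measurements up to sparse errors in compressed sensing.

**Table I.** Worst-case guarantees at constant confidence.

| Approach | Messages from Bob | Cost |
|---|---|---|
| Forward the labels | No | $\tilde O(d(\nu+\epsilon)/\epsilon^2)$ bits |
| Rate-distortion coding [1] | No | Fixed rate per example, asymptotically |
| Active learning [12] | Yes | $O(d\nu^2/\epsilon^2)+\tilde O(d/\epsilon)$ labels, plus their indices |
| Bag parities (Theorem 6) | No | $O(\Psi)$ bits |
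| Every protocol (Theorem 10) | Allowed | $\Omega(\Psi)$ bits |

## III. Preliminaries

### A. Notation

Logarithms and Kullback–Leibler divergences are in base two, and $\oplus$ is addition modulo two. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $P$ for the law of $X$ and $\operatorname{err}(h)=\Pr(h(X)\ne Y)$. Throughout,
$$d\ge1,\qquad 0\le\nu\le\tfrac12,\qquad 0<\epsilon\le2^{-9},\qquad 0<\delta\le\tfrac1{20},$$
and we set
$$\gamma=\nu+\epsilon,\qquad L=d\log(1/\epsilon)+\log(1/\delta).$$
We make the usual measurability assumptions on VC classes.

### B. Mathematical model

Both parties know $\mathcal H,\nu,\epsilon,\delta$, and neither knows the distribution. A protocol fixes a finite sample size, which may be arbitrarily large, and may use public random coins. Its *cost* is the maximum total number of bits sent. It is *one-way* if only Alice speaks. It is *valid* if (1) holds with probability at least $1-\delta$ for every distribution with $\mathrm{OPT}\le\nu$. The output $g$ need not belong to $\mathcal H$.

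Let $K^{\leftrightarrow}$ be the supremum, over classes of VC dimension at most $d$, of the least cost of a valid protocol. Define $K^{\to}$ in the same way for one-way protocols. Clearly $K^{\leftrightarrow}\le K^{\to}$.

### C. Known results

**(F1) Packing [20].** Let $Q$ be a probability measure and $0<t\le1$. In a class of VC dimension at most $d$, any subfamily with pairwise distances $Q(h\ne h')>t$ has at most $(C/t)^d$ members. A maximal such subfamily is a $t$-cover.

**(F2) Uniform convergence [21].** With probability $1-\beta$, a sample of size $C(d+\log(1/\beta))/t^2$ estimates $P(h\ne h')$ within $t$ for all $h,h'\in\mathcal H$.

**(F3) Dudley's inequality [22].** Let $V$ be a finite set of vectors containing $0$, with Euclidean covering numbers $\mathcal N(V,t)$. For a vector $\xi$ of independent uniform signs,
$$\mathbb E\max_{v\in V}|\langle\xi,v\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(V,t)}\,dt .$$

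**(F4) Unique disjointness [23], [24].** Alice and Bob hold subsets of $[q]$ with at most one common element. Deciding whether the sets intersect, with error at most $1/3$ and public coins, requires $\Omega(q)$ bits.

**(F5) Interactive data processing [5].** Let $(\sigma_i,\omega_i)$ be independent pairs of uniform signs with $\mathbb E\sigma_i\omega_i=\rho$. Bob holds the $\sigma_i$ and Alice holds the $\omega_i$. For a protocol of cost $k$, let $V_\rho$ be the joint law of Bob's input, the public coins and the transcript. Then $\mathrm{KL}(V_\rho\|V_0)\le\rho^2k$.

**(F6) BCH codes [25].** For all $n,t\ge1$ there is an explicit linear map from $\mathbb F_2^n$ to at most $t\lceil\log(n+1)\rceil$ bits, called the syndrome. Every vector of weight at most $t$ can be recovered from its syndrome in polynomial time.

## IV. Learning from bag parities

Fix an odd integer $m\ge1$ such that
$$(m-1)\gamma\le 1/128.\tag{3}$$
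This implies $m\gamma\le1$. Alice divides her labels into consecutive bags of size $m$. For each bag $b$ she sends
$$z_b=\bigoplus_{i\in b}Y_i .$$
Bob groups the bags into disjoint batches. He also uses two further samples $U_1,U_2$ of features, whose labels Alice ignores.

### A. Initialization by matching parities

> **Algorithm 1: Initialization**
>
> **Inputs:** $U_1$ and one batch of bags.
>
> 1. Choose a maximal $\mathcal H'\subseteq\mathcal H$ whose members pairwise disagree on more than an $\epsilon/2$ fraction of $U_1$.
> 2. Choose $h_0\in\mathcal H'$ to minimize the number of bags with $\bigoplus_{i\in b}h_0(X_i)\ne z_b$.
>
> **Output:** $\mathcal H'$ and $h_0$.

### B. Refinement on a small region

Bob now looks for a set on which to flip $h_0$. For a set $S$ of features, define
$$\mu(S)=\Pr(X\in S,\ Y\ne h_0(X)),\qquad \Delta(S)=P(S)-2\mu(S).$$
Then $\Delta$ is additive over disjoint sets, $|\Delta(S)|\le P(S)$, and
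$$\operatorname{err}(h_0\oplus\mathbf 1_S)=\operatorname{err}(h_0)+\Delta(S).\tag{4}$$
The candidate sets form the family $\mathcal A=\{\{x:h(x)\ne h_0(x)\}:h\in\mathcal H'\}$. It contains $\emptyset$ and has VC dimension at most $d$.

Let $r_b=z_b\oplus\bigoplus_{i\in b}h_0(X_i)$ be the residual of bag $b$, and let $N_b(S)$ count its examples with features in $S$. From a batch containing $n$ examples in total, Bob can compute
$$\hat\mu(S)=\frac1n\sum_b r_bN_b(S),\qquad \hat\Delta(S)=\frac1n\sum_b(1-2r_b)N_b(S).$$

Put $\tau_j=(\gamma/25)(3/4)^j$, and let $J\ge1$ be the least integer with $125\tau_J\le\epsilon$. Put $T=\lceil500\gamma/\epsilon\rceil$, and let $\hat P$ be the empirical measure of $U_2$.

> **Algorithm 2: Refinement**
>
> **Inputs:** $h_0$, $\mathcal A$, $U_2$ and $J+1$ fresh batches.
>
> 1. Set $R_0=\emptyset$.
> 2. For $j=0,\dots,J-1$:
>    - Compute $\hat\mu_j$ from a fresh batch, and set $R=R_j$.
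>    - Define $F_j(A,R)=\hat\mu_j(A\setminus R_j)-\frac18\hat P(A\setminus R_j)-\hat P(A\cap(R\setminus R_j))$.
>    - While some $A\in\mathcal A$ has $F_j(A,R)>4\tau_j$, and fewer than $T$ sets have been added over all phases, replace $R$ by $R\cup A$.
>    - Set $R_{j+1}=R$.
> 3. Using the last batch, choose $\hat B$ to minimize $\hat\Delta$ over $\mathcal B=\{A\cap R_j:A\in\mathcal A,\ 0\le j\le J\}$.
>
> **Output:** $g=h_0\oplus\mathbf 1_{\hat B}$.

The last term of $F_j$ treats every point absorbed during the current phase as a mistake of $h_0$. This cautious correction needs no labels, so one batch serves a whole phase.

### C. A polynomial-time variant

Suppose an ordinary learner, given $n(\alpha,\beta)$ labeled examples, achieves error $\mathrm{OPT}+\alpha$ with probability $1-\beta$ whenever $\mathrm{OPT}\le\nu$. Put $J'=\lceil\log(1/\epsilon)\rceil$ and $\beta=\delta/(2J')$. For $1\le j\le J'$, put
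$$n'_j=n(2^{-j},\beta),\qquad t_j=\big\lceil2(\nu+2^{1-j})n'_j+\ln(1/\beta)\big\rceil .$$

> **Algorithm 3: Alternating prediction and correction**
>
> 1. Alice splits her labels into blocks of lengths $n'_1,\dots,n'_{J'}$. In one message, she sends the syndrome of each block $j$ for $t_j$ errors.
> 2. Bob starts with $g_0\equiv0$. For $j=1,\dots,J'$, he predicts block $j$ with $g_{j-1}$ and decodes the difference of the two syndromes to correct his prediction. He runs the learner on the corrected block to obtain $g_j$.
>
> **Output:** $g_{J'}$.

## V. Mathematical analysis

### A. The upper bound

We use the following numbers of examples in the initial batch, the batch of phase $j$, and the last batch:
$$n_{\rm init}=\frac{CL}{\gamma},\qquad n_j=\frac{C(L+J-j)}{\tau_j},\qquad n_{\rm fin}=\frac{C\gamma(d+\log(1/\delta))}{\epsilon^2}.\tag{5}$$
Each is at least $1/\gamma\ge m$, so rounding up to a multiple of $m$ at most doubles it. We take $|U_1|=\lceil CL/\epsilon^2\rceil$ and $|U_2|=\lceil CTL/\epsilon^2\rceil$. By (F1), $\log|\mathcal H'|=O(L)$ always holds. Let $h^*$ minimize the error over $\mathcal H'$.

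**Lemma 1.** *With probability at least $1-2\delta/5$,*
$$\operatorname{err}(h^*)\le\mathrm{OPT}+\epsilon\le\gamma\qquad\text{and}\qquad\operatorname{err}(h_0)\le4\gamma .$$

*Proof.* By (F2) and maximality, $\mathcal H'$ is an $\epsilon$-cover of $\mathcal H$ under $P$ with probability at least $1-\delta/5$. This gives the first claim. Condition on such an $\mathcal H'$, and assume $4\gamma<1$, since otherwise the second claim is trivial.

A hypothesis with error $x$ mismatches a bag with probability
$$\varphi(x)=\tfrac12\big(1-(1-2x)^m\big).$$
Since $m$ is odd, $\varphi$ is increasing on $[0,1]$. A union bound gives $\varphi(\gamma)\le m\gamma$. Counting only bags with exactly one mistake, and using (3),
$$\varphi(4\gamma)\ge4m\gamma(1-4\gamma)^{m-1}\ge3m\gamma .$$

Write $n=n_{\rm init}$. By Chernoff bounds, $h^*$ has at least $2\gamma n$ mismatches with probability at most $e^{-\gamma n/3}$. A fixed hypothesis with error above $4\gamma$ has at most $2\gamma n$ mismatches with probability at most $e^{-\gamma n/6}$. By (5), the sum of these probabilities over $\mathcal H'$ is at most $\delta/5$. ∎

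In Lemmas 2–5 we condition on $\mathcal H'$ and $h_0$ satisfying Lemma 1. Let $A^*=\{h^*\ne h_0\}$. Then $P(A^*)\le5\gamma$, and $\mu$ has total mass at most $4\gamma$.

**Lemma 2.** *There is $\kappa\in[0,1/32]$ such that, for every fixed $S$ and a fresh batch,*
$$\mathbb E\hat\mu(S)=\mu(S)+\kappa\Delta(S),\qquad \mathbb E\hat\Delta(S)=(1-2\kappa)\Delta(S).$$

*Proof.* Let $\kappa$ be the probability that $h_0$ makes an odd number of mistakes on $m-1$ examples. Then $\kappa\le4(m-1)\gamma\le1/32$.

For $i\in b$ we have $r_b=\mathbf 1\{Y_i\ne h_0(X_i)\}\oplus\eta$, where $\eta$ is the parity of the other mistakes in the bag. The bit $\eta$ is Bernoulli$(\kappa)$ and independent of $(X_i,Y_i)$. Hence
$$\Pr(X_i\in S,\ r_b=1)=(1-\kappa)\mu(S)+\kappa\big(P(S)-\mu(S)\big)=\mu(S)+\kappa\Delta(S).$$
Both identities follow by averaging over $i$. ∎

We will use one binomial estimate twice. If $N\sim\mathrm{Bin}(m,p)$, $\lambda=mp$ and $a\ge0$, then differentiating the moment generating function twice gives
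$$\mathbb E[N^2e^{aN}]\le(\lambda e^a+\lambda^2e^{2a})\,e^{\lambda(e^a-1)} .\tag{6}$$

**Lemma 3.** *Fix $S$ and $0<\tau\le1/m$. For a fresh batch of $n$ examples,*
$$\Pr\big(|\hat\mu(S)-\mu(S)|>P(S)/16+\tau\big)\le2e^{-cn\tau}.$$

*Proof.* Put $p=P(S)$, $\lambda=mp$ and $V=r_bN_b(S)$, so that $0\le V\le N_b(S)$. For $|t|\le1/(1+\lambda)$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ and (6) give
$$\ln\mathbb Ee^{t(V-\mathbb EV)}\le\frac{t^2}{2}\,\mathbb E[V^2e^{|t|V}]\le28\,t^2\lambda(1+\lambda).$$
Choose $|t|=1/(1792(1+\lambda))$, which makes the right side equal to $|t|\lambda/64$. The $n/m$ bags are independent, so
$$\Pr\big(|\hat\mu(S)-\mathbb E\hat\mu(S)|>p/32+\tau\big)\le2e^{-|t|n(p/64+\tau)}\le2\exp\Big(-cn\,\frac{p+\tau}{1+mp}\Big).$$
Since $m\tau\le1$, we have $(p+\tau)/(1+mp)\ge\tau$. Finally, Lemma 2 bounds the bias by $p/32$. ∎

The next lemma shows that the region stays small and still supports a competitive classifier.

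**Lemma 4.** *With probability at least $1-2\delta/5$,*
$$P(R_J)\le64\gamma\qquad\text{and}\qquad\min_{B\in\mathcal B}\Delta(B)\le\Delta(A^*)+\epsilon .$$

*Proof.* **Accuracy of the scores.** Every set passed to $\hat P$ has the form $A\setminus R'$ or $A\cap(R\setminus R')$, where $R$ and $R'$ are unions of at most $T$ members of $\mathcal A$. There are at most $2|\mathcal A|^{2T+1}$ such sets. By Hoeffding's inequality, with probability at least $1-\delta/5$, $\hat P$ is within $\epsilon/125$ of $P$ on all of them. Note that $\epsilon/125<\tau_j$ for $j<J$.

The set $R_j$ is independent of the batch of phase $j$. Apply Lemma 3 to the sets $A\setminus R_j$, $A\in\mathcal A$, with $\tau=\tau_j$. By (5), the probability that any of these estimates fails is at most $2^{j-J}\delta/5$. These probabilities sum to at most $\delta/5$.

Assume that all the estimates hold, and define
$$F_j^\circ(A,R)=\mu(A\setminus R_j)-\tfrac18P(A\setminus R_j)-P(A\cap(R\setminus R_j)).$$
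Throughout the algorithm, for all $A\in\mathcal A$,
$$|F_j(A,R)-F_j^\circ(A,R)|\le\tfrac1{16}P(A\setminus R_j)+3\tau_j .\tag{7}$$

**Size of the region.** Suppose $A$ is added to $R$ in phase $j$. Using $\mu\le P$, then (7) and $F_j(A,R)>4\tau_j$, we obtain
$$\begin{aligned}\mu(A\setminus R)&\ge\mu(A\setminus R_j)-P(A\cap(R\setminus R_j))\\&=F_j^\circ(A,R)+\tfrac18P(A\setminus R_j)\\&>\tau_j+\tfrac1{16}P(A\setminus R).\end{aligned}$$
Summing over all additions gives $P(R_J)\le16\mu(R_J)\le64\gamma$. Each addition also raises $\mu(R)$ by more than $\epsilon/125$, so there are fewer than $T$ additions. Consequently, every phase ends with $F_j(A,R_{j+1})\le4\tau_j$ for all $A\in\mathcal A$.

**Quality of the region.** Put $u_j=P(A^*\setminus R_j)$. The stopping condition for $A^*$ and (7) give
$$\mu(A^*\setminus R_j)\le\tfrac3{16}u_j+(u_j-u_{j+1})+7\tau_j .\tag{8}$$
If $\Delta(A^*\setminus R_j)\ge0$ for some $j<J$, then $\Delta(A^*\cap R_j)\le\Delta(A^*)$ and we are done.

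Otherwise $\mu(A^*\setminus R_j)>u_j/2$ for every $j<J$, and (8) yields
$$u_{j+1}\le\tfrac{11}{16}u_j+7\tau_j .$$
We have $u_0\le5\gamma=125\tau_0$ and $\frac{11}{16}\cdot125+7<\frac34\cdot125$. Induction therefore gives $u_J\le125\tau_J\le\epsilon$. Thus $\Delta(A^*\cap R_J)\le\Delta(A^*)+\epsilon$. ∎

**Lemma 5.** *Condition on $R_0\subseteq\dots\subseteq R_J$ with $P(R_J)\le64\gamma$. With probability at least $1-\delta/5$ over the last batch,*
$$\max_{B\in\mathcal B}\big|\hat\Delta(B)-(1-2\kappa)\Delta(B)\big|\le\epsilon/4 .$$

*Proof.* Write $n=n_{\rm fin}$, $N_b=N_b(R_J)$ and $\lambda=mP(R_J)\le64$. Let
$$Z=n\max_{B\in\mathcal B}|\hat\Delta(B)-\mathbb E\hat\Delta(B)| .$$
By Lemma 2, we must show that $Z\le n\epsilon/4$.

**Expectation.** Symmetrize over the independent bags, and absorb the signs $1-2r_b$ into the random signs $\xi_b$. This gives
$$\mathbb EZ\le2\,\mathbb E\max_{B\in\mathcal B}\Big|\sum_b\xi_bN_b(B)\Big| .$$
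Condition on the bags and put $W=\sum_bN_b^2$. If $W=0$, the maximum vanishes. Otherwise, let $Q$ be the probability measure that gives weight $N_b/W$ to each example of bag $b$ lying in $R_J$. All members of $\mathcal B$ are subsets of $R_J$, so
$$\sum_b\big(N_b(B)-N_b(B')\big)^2\le\sum_bN_b\,N_b(B\triangle B')=W\,Q(B\triangle B').$$

The family $\mathcal A$ has VC dimension at most $d$, and the chain $\{R_j\}$ has VC dimension at most one. For $0<t\le1$, cover each at radius $t^2/2$ under $Q$ using (F1), and take intersections. This covers the vectors $(N_b(B))_b$ at Euclidean radius $t\sqrt W$ with at most $(C/t^2)^{d+1}$ points. These vectors include $0$ and have diameter at most $\sqrt W$. By (F3), the conditional expectation of the maximum is at most $C\sqrt{dW}$.

Since $\mathbb EW\le(n/m)(\lambda+\lambda^2)\le Cn\gamma$, we conclude from (5) that
$$\mathbb EZ\le C\sqrt{dn\gamma}\le n\epsilon/8 .$$

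**Concentration.** Replacing bag $b$ by a bag with $N_b'$ points in $R_J$ changes $Z$ by at most $N_b+N_b'$. The Doob martingale differences of $Z$ therefore satisfy $|D_b|\le N_b+\lambda$. For $0\le t\le1$, (6) and $\lambda\le64$ give
$$\mathbb E[e^{tD_b}\mid\text{earlier bags}]\le1+\frac{t^2}2\,\mathbb E\big[(N_b+\lambda)^2e^{N_b+\lambda}\big]\le e^{Ct^2\lambda}.$$
Hence $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{C_1t^2n\gamma}$ for an absolute constant $C_1\ge1$. Taking $t=\epsilon/(16C_1\gamma)$,
$$\Pr(Z>\mathbb EZ+n\epsilon/8)\le e^{-n\epsilon^2/(256C_1\gamma)}\le\delta/5 .\qquad∎$$

Together, these lemmas give the guarantee for the decoder.

**Theorem 6.** *Let $\mathcal H$ have VC dimension at most $d$, let $\mathrm{OPT}\le\nu$, and let $m$ be any positive odd integer satisfying (3). With probability at least $1-\delta$, Algorithms 1 and 2 output $g$ with $\operatorname{err}(g)\le\mathrm{OPT}+3\epsilon$. They use $O(\gamma L/\epsilon^3)$ unlabeled examples, and the bags contain a total of*
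$$O\!\left(\frac{(\nu+\epsilon)(d+\log(1/\delta))}{\epsilon^2}+\frac{d\log(1/\epsilon)}{\epsilon}\right)\tag{9}$$
*examples. For the largest admissible $m$, Alice sends $O(\Psi)$ bits.*

*Proof.* The conclusions of Lemmas 1, 4 and 5 hold together with probability at least $1-\delta$. In that case,
$$\Delta(\hat B)\le\min_{B\in\mathcal B}\Delta(B)+\frac{\epsilon/2}{1-2\kappa}\le\Delta(A^*)+2\epsilon .$$
By (4), $\operatorname{err}(g)\le\operatorname{err}(h^*)+2\epsilon\le\mathrm{OPT}+3\epsilon$.

Since $\tau_j>(\epsilon/125)(4/3)^{J-1-j}$ for $j<J$, we have $\sum_jn_j=O(L/\epsilon)$. Adding $n_{\rm init}$ and $n_{\rm fin}$ gives (9).

The largest admissible $m$ is at least $1/(256\gamma)$. The number of bags is then at most $256\gamma$ times (9). This is $O(\Psi)$, because $\gamma^2/\epsilon^2\le2+2\nu^2/\epsilon^2$. ∎

### B. The lower bound

Let $\mathcal H_d$ consist of the indicators of all sets of at most $d$ points in a countably infinite domain. Its VC dimension is $d$. We name the points as convenient in each construction, and $\circ$ denotes a point distinct from the others.

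**Lemma 7.** *We have $K^{\leftrightarrow}\ge c\,d\log(1/\epsilon)$ and $K^{\to}\ge\log(1/\delta)-1$.*

*Proof.* Consider a valid protocol of cost $k$ for $\mathcal H_d$. Let $q=\lfloor1/(2\epsilon)\rfloor\ge256$, and let $X$ be uniform on $[d]\times[q]$. Draw $\theta$ uniformly from $[q]^d$, and label the examples by $h_\theta(j,a)=\mathbf 1\{a=\theta_j\}$.

A classifier with error at most $\epsilon$ is wrong on at most $d/2$ points. It therefore agrees with $h_\theta$ on all of $\{j\}\times[q]$ for at least $d/2$ values of $j$. For a fixed classifier, this has probability at most $2^dq^{-d/2}$ over $\theta$.

The features and coins are independent of $\theta$. Once they are fixed, Bob has at most $2^k$ possible outputs. Hence $1/2\le2^{k+d}q^{-d/2}$, which gives $k\ge(d/4)\log q$.

For the second claim, let $X$ be uniform on $\{0,1\}^2$. Take the class of the two coordinate functions, one of which is the target. The two candidate label sequences are independent and identically distributed. For fixed coins, a $k$-bit encoder thus maps them to the same message with probability at least $2^{-k}$.

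On this event Bob's output is the same for both targets. Its two errors sum to at least $1/2$, so he fails for one of them. Therefore $2\delta\ge2^{-k}$. ∎

**Lemma 8.** *If $\nu\ge64\epsilon$, then $K^{\leftrightarrow}\ge c\,(\nu/\epsilon)^2(d+\log(1/\delta))$.*

*Proof.* Consider a valid protocol of cost $k$ for $\mathcal H_d$, and put $\rho=16\epsilon/\nu\le1/4$. Suppose an event has probability at least $0.95$ under one law and at most $q\le1/2$ under another. The binary entropy of $0.95$ is below $0.29$, so data processing shows that the divergence of the first law from the second is at least
$$0.95\log(1/q)-0.29\ \ge\ \tfrac12\log(1/q).\tag{10}$$

**Dependence on $d$.** Fix $\theta\in\{\pm1\}^d$. The parties turn each pair $(\sigma,\omega)$ from (F5) into an example, using public coins. With probability $1-\nu$, the example is $(\circ,0)$. Otherwise they draw $j$ uniformly from $[d]$ and set
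$$X=(j,\theta_j\sigma),\qquad Y=(1+\omega)/2 .$$

At correlation $\rho$, the Bayes classifier is the indicator of $\{(j,\theta_j):j\in[d]\}$. It belongs to $\mathcal H_d$ and has error at most $\nu$. Departing from it at any point $(j,\pm1)$ adds $\rho\nu/(2d)=8\epsilon/d$ to the error. Thus, with probability at least $0.95$, the estimate $\hat\theta_j=2g(j,+1)-1$ is wrong in at most $d/8$ coordinates.

At correlation zero, the law of the examples does not depend on $\theta$. For uniform $\theta$, the same event then has probability at most $\min\{1/2,e^{-d/4}\}$, by symmetry and Hoeffding's inequality.

Apply (F5) for each $\theta$ and average. The two joint laws of $(\theta,\hat\theta)$ have divergence at most $\rho^2k$. By (10), $\rho^2k\ge d/8$.

**Dependence on $\delta$.** Use the same construction with the single index $j=1$ and $\theta_1=1$, and make one change. With probability $\rho/4$, replace each example other than $(\circ,0)$ by $((1,\zeta),(1-\zeta)/2)$, where $\zeta$ is a fresh public uniform sign.

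Given $X\ne\circ$, consider the correlation between the sign in $X$ and $2Y-1$. It equals $-\rho/4$ when the source correlation is zero. It equals $(1-\rho/4)\rho-\rho/4\ge\rho/2$ when the source correlation is $\rho$.

In both cases the Bayes classifier belongs to $\mathcal H_d$ and has error at most $\nu$. The two Bayes classifiers differ at $(1,+1)$, and a wrong value there adds at least $\nu\rho/8=2\epsilon$ to the error. So the event $g(1,+1)=1$ has probability at least $0.95$ at source correlation $\rho$, and at most $\delta$ at source correlation zero. By (F5) and (10), $\rho^2k\ge\frac12\log(1/\delta)$. ∎

The remaining term comes from intersecting a sparse set with a dense one, as in lopsided set disjointness [26]. We need only the ordinary bound (F4).

**Lemma 9.** *If $\nu\ge64\epsilon$, then $K^{\leftrightarrow}\ge c\,(d\nu/\epsilon)\log(1/\nu)$.*

*Proof.* Put $\ell=\lceil\log(1/\nu)\rceil$ and $s=\lfloor d\nu/(60\epsilon)\rfloor\ge1$. From a valid protocol of cost $k$ for $\mathcal H_d$, we build a protocol for unique disjointness on $s\ell$ elements. Split the inputs into blocks $a_1,\dots,a_s$ and $b_1,\dots,b_s$, each a subset of $[\ell]$.

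**The data set.** Form a table with three kinds of rows. Alice assigns the labels, and Bob marks some of the rows.

- There is one *main* row $(j,a)$ for each $j\in[s]$ and $a\subseteq[\ell]$. Its label is $1$ exactly when $a=a_j$. It is marked exactly when $a\cap b_j\ne\emptyset$.
- There are $d-1$ *decoy* rows, all marked and labeled $1$.
- There are $s$ *padding* rows, all unmarked and labeled $0$.

The number of rows is
$$M=s2^\ell+s+d-1\le 3s/\nu+d\le d/(10\epsilon).$$
The inputs intersect exactly when some main row is both marked and labeled $1$. There is at most one such row, which we call the *witness*.

Draw a public uniform bijection $\pi$ from the rows to $[M]$. Bob gives each marked row $r$ the feature $\pi(r)$, and each unmarked row the feature $\circ$. The parties sample independent uniform rows with public coins. They run the learning protocol on the resulting features and labels, using separate coins.

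Let $G$ be the set of marked rows $r$ with $g(\pi(r))=1$. Bob sends $G$ if $|G|\le2d$, and sends the empty set otherwise. Alice announces an intersection exactly when she receives a main row labeled $1$. There are at most $(1/\epsilon)^{2d}$ sets that Bob can send, so the total cost is at most $k+2d\log(1/\epsilon)+2$.

**Correctness.** On disjoint inputs Alice is always right. Suppose the inputs intersect, and let $I$ consist of the witness and the decoys, so that $|I|=d$.

The feature $\circ$ belongs to at most $s$ rows labeled $1$ and at least $s$ rows labeled $0$. Hence the indicator of $\pi(I)$ is a Bayes classifier. It lies in $\mathcal H_d$ and has error at most $s/M\le2^{-\ell}\le\nu$. Moreover,
$$\operatorname{err}(g)-\mathrm{OPT}\ge|G\triangle I|/M .$$
With probability at least $1-\delta$ the learner succeeds, and then $|G\triangle I|\le d/10$. In particular, $|G|\le2d$.

Condition on the set $\pi(I)$ and on the values of $\pi$ outside $I$. These determine the law of the examples. The feature of the witness is then uniform in $\pi(I)$ and independent of $g$. The probability that the learner succeeds but omits the witness is therefore at most $1/10$. Alice errs with probability at most $\delta+1/10<1/3$.

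By (F4), $K^{\leftrightarrow}+2d\log(1/\epsilon)+2\ge c\,s\ell$. By Lemma 7, the left side is at most $CK^{\leftrightarrow}$. Since $s\ge d\nu/(120\epsilon)$, the claim follows. ∎

We can now determine the minimax cost.

**Theorem 10.** *For all $d\ge1$, $0\le\nu\le1/2$, $0<\epsilon\le2^{-9}$ and $0<\delta\le1/20$,*
$$c\,\Psi\le K^{\to}\le C\,\Psi .$$
*The same bounds hold for $K^{\leftrightarrow}$ whenever $\nu\ge64\epsilon$ or $\delta\ge\epsilon^d$.*

*Proof.* The upper bounds follow from Theorem 6 with $\epsilon/3$ in place of $\epsilon$.

If $\nu<64\epsilon$, then $\Psi=O(d\log(1/\epsilon)+\log(1/\delta))$, and Lemma 7 gives the lower bound on $K^{\to}$. If also $\delta\ge\epsilon^d$, then $\Psi=O(d\log(1/\epsilon))$, and Lemma 7 gives the lower bound on $K^{\leftrightarrow}$.

If $\nu\ge64\epsilon$, Lemma 8 covers the first and last terms of (2). For the remaining term,
$$\Big(1+\frac\nu\epsilon\Big)d\log\frac1\epsilon\le\frac{2d\nu}\epsilon\Big(\log\frac1\nu+\log\frac\nu\epsilon\Big)\le\frac{2d\nu}\epsilon\log\frac1\nu+\frac{2d\nu^2}{\epsilon^2}.$$
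By Lemmas 8 and 9, the right side is at most $CK^{\leftrightarrow}\le CK^{\to}$. ∎

### C. The polynomial-time variant

**Theorem 11.** *Algorithm 3 is a valid one-way protocol of cost at most $\sum_{j=1}^{J'}t_j\lceil\log(n'_j+1)\rceil$. Apart from $J'$ calls to the learner and evaluations of its hypotheses, it runs in time polynomial in $\sum_jn'_j$. If the learner is an empirical risk minimizer for $\mathcal H$, the cost is*
$$O\!\left(\Big(\frac{\nu^2}{\epsilon^2}+\log\frac1\epsilon\Big)L\log\frac L\epsilon\right).$$

*Proof.* Consider an ideal run in which each $g_j$ is trained on the true labels of block $j$. With probability at least $1-J'\beta$, we have $\operatorname{err}(g_j)\le\mathrm{OPT}+2^{-j}$ for all $j$. For $j=0$ this is automatic.

The hypothesis $g_{j-1}$ is independent of block $j$. When it meets its error bound, its number of mistakes on that block is binomial with mean at most $w=(\nu+2^{1-j})n'_j$. This number exceeds $t_j$ with probability at most $e^{(e-1)w-t_j}\le\beta$.

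With probability at least $1-\delta$, none of these failures occurs. By linearity of the syndrome and (F6), Bob then recovers each block in turn, and the actual run equals the ideal one. The cost and running time also follow from (F6).

Empirical risk minimization has the standard sample bound [21], [27]
$$n(\alpha,\beta)=O\big((\nu+\alpha)\alpha^{-2}(d\log(2/\alpha)+\log(1/\beta))\big).$$
Thus $t_j=O((1+4^j\nu^2)L)$ and $\log(n'_j+1)=O(\log(L/\epsilon))$. Summing over $j$ completes the proof. ∎

In the noiseless case, boosting converts any polynomial-time PAC learner into one whose sample size depends on $\alpha$ as $\alpha^{-1}\operatorname{polylog}(1/\alpha)$ [28]. By Theorem 11, every efficiently PAC-learnable class is therefore efficiently learnable from one message whose length is polylogarithmic in $1/\epsilon$.

## VI. Discussion

We have determined the minimax number of bits needed to learn a VC class when labels and features are held apart. Parities of consecutive bags attain it, and at constant confidence no interactive protocol improves on them by more than a constant factor.

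Some questions remain. We do not know whether cost $O(\Psi)$ is attainable in polynomial time given an empirical risk minimizer. Our encoder needs an upper bound on the noise level to choose its bag size, and the cost of adapting to an unknown level is open. Our lower bound for interactive protocols does not match the upper bound when both $\nu<64\epsilon$ and $\log(1/\delta)\gg d\log(1/\epsilon)$. Finally, sums with a larger modulus may give similar results for multiclass or real-valued labels.
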